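\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}
\setlist[enumerate]{label=\arabic*),leftmargin=*}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\rt}{\varnothing}

\title{Forward Induction under Context Misalignment of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Guarino and Ziegler (2022) characterize Rationality and Common Strong Belief in Rationality (RCSBR) when players reason within different contexts, each taking her own context to be transparent. We remove this transparency assumption. In every finite dynamic game with perfect recall, and for every pattern of higher-order disagreement about the context, we characterize the nonempty predictions of RCSBR and the predictions of each finite order of strong belief. Their four characterizations correspond to four particular patterns. We also determine the predictions across all patterns, across those of bounded depth, and under belief-closed contexts. For almost all payoffs, unrestricted contexts (which need not be product sets) yield exactly the initially rationalizable strategies. Examples show that each additional layer of misalignment can produce new behavior, and that all finite depths together can fall short of the unrestricted case.
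\end{abstract}

\section{Introduction}

\subsection{Motivation \& Results}

An analyst watches Ann and Bob play the centipede in Figure~\ref{fig:centipede}. Ann plays \emph{In}, Bob plays \emph{Go}, and Ann plays \emph{Down}. Can the analyst maintain that the two are rational and reason by forward induction, in the sense of the \emph{Rationality and Common Strong Belief in Rationality} (RCSBR) of Battigalli and Siniscalchi (2002)?

\begin{figure}[h]
\centering
\begin{tikzpicture}[font=\small]
\foreach \x/\p/\act/\pay in {0/Ann/Out/{(1,0)},2.4/Bob/Stop/{(0,2)},4.8/Ann/Down/{(3,1)}}{
 \fill (\x,0) circle (2pt) node[above=2pt] {\p};
 \draw[->] (\x,0) -- node[left] {\emph{\act}} (\x,-1.2) node[below] {$\pay$};}
\draw (0,0) -- node[above] {\emph{In}} (2.4,0) -- node[above] {\emph{Go}} (4.8,0);
\draw[->] (4.8,0) -- node[above] {\emph{Across}} (7.2,0) node[right] {$(2,4)$};
\end{tikzpicture}
\caption{A centipede. Ann's payoff is listed first.}
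\label{fig:centipede}
\end{figure}

The answer depends on the \emph{context}, that is, on which types of the opponent a player is prepared to consider when explaining a surprise. If there is one transparent context, as in Battigalli and Friedenberg (2012), Ann must play \emph{Out}. Guarino and Ziegler (2022) give each player a context of her own. This produces new \emph{combinations} of strategies, but each individual strategy is still one that some transparent context allows. So Ann must again play \emph{Out}.

Yet the observed play has a simple explanation. Bob considers only a pessimistic type of Ann, for whom \emph{In} is irrational. After \emph{In} he has no rational explanation left, expects a further mistake, and plays \emph{Go}. Ann understands that Bob's context omits her type, and exploits this. The explanation is unavailable in Guarino and Ziegler (2022) because every type in Ann's model is evaluated against the whole of Ann's model. Their analyst knows that contexts can be misaligned, while their players do not.

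We attach a context to every \emph{type}, so that players can believe in misalignment, believe that others believe in it, and so on. The game is finite, has perfect recall, and its payoffs are commonly known. We obtain four results.

Theorem~\ref{thm:pattern} fixes an arbitrary \emph{pattern}, which records which groups of types consider which other groups. It characterizes the nonempty predictions of RCSBR, and the predictions of every finite order of strong belief, by conditions on first-order beliefs alone. The four cases of Propositions 1 and 2 of Guarino and Ziegler (2022) are four patterns. The finite-order part covers their ``real RmSBR'', which they define but do not characterize. It needs no assumption on payoffs, whereas the characterization of Brandenburger, Danieli and Friedenberg (2021), which concerns a single transparent context, is for generic games.

Theorem~\ref{thm:classes} addresses an analyst who does not know the pattern. Although strong belief is not monotonic, her predictions are generated by a monotonic operator $\Phi$ on \emph{families} of sets of strategies. Starting from the unions of the sets of Guarino and Ziegler, $d$ applications of $\Phi$ give exactly the predictions under misalignment of depth at most $d$. The greatest fixed point of $\Phi$ gives the predictions under unrestricted misalignment. The theorem also characterizes the case of belief-closed contexts. There, nothing is lost by deriving each type's context from its belief hierarchy, so no new primitive is needed.

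Theorem~\ref{thm:regular} shows how much of forward induction survives. For every extensive form and all payoffs outside a closed null set, the strategies consistent with RCSBR under unrestricted contexts are exactly the \emph{initially rationalizable} ones of Ben-Porath (1997). Strong belief then adds nothing to belief at the start of the game. With ties in payoffs this conclusion can fail. With three or more players, it relies on allowing contexts that are not product sets.

Theorem~\ref{thm:tight} shows that these distinctions matter already with two players. Every additional layer of depth can add a strategy. There are also games in which all finite depths predict a unique outcome while unrestricted misalignment does not. Finally, at every finite depth, including the original model, it is NP-hard to decide whether a strategy is consistent with RCSBR.

\subsection{Related Literature}

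We build directly on Guarino and Ziegler (2022). The distinction between real and imaginary types is theirs, as is the observation that enlarging a type structure forces players to reason about types they never contemplated. We apply that observation to the types inside a player's own model. Player-specific type structures were proposed by Brandenburger and Friedenberg (2010, Section 8.1). Our constructions of types from justifying beliefs follow Battigalli and Friedenberg (2012). Our finite-order concept adapts the $m$-best response sequences of Brandenburger, Danieli and Friedenberg (2021). What removes their genericity assumption is keeping track of exact levels of reasoning, together with Condition (G3) below.

Piermont and Zuazo-Garin (2021) study hierarchies of persistent disagreement about the set of \emph{payoff states}. They show that forward induction is fragile to such disagreement and that a player can profit from being thought irrational. They also show that forward induction has no bite when the set of payoff states is rich. Here there is no uncertainty about payoffs. That an unexpected move can profitably destroy belief in rationality goes back to Reny (1992) and Ben-Porath (1997). Nested subjective views appear in the games with unawareness of Heifetz, Meier and Schipper (2013), and graphs of real and imagined agents appear, for static games, in Shi and Naumov (2024).

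\subsection{Synopsis}

Section~\ref{sec:background} fixes notation and recalls the result that we extend. Section~\ref{sec:objects} introduces contexts, patterns and depth. Section~\ref{sec:characterization} states the characterizations, and Section~\ref{sec:initial} compares them with initial rationalizability and with each other. Section~\ref{sec:discussion} discusses two assumptions. The proofs are in Appendix~\ref{app:proofs}.

\section{Background Knowledge}\label{sec:background}

\subsection{Games \& Beliefs}

Fix a finite dynamic game with perfect recall and without chance moves. Simultaneous moves are allowed. The set of players is $I$, with $|I|\ge2$, the set of terminal histories is $Z$, and player $i$'s payoffs are $u_i\in\mathbb R^Z$. Let $S_i$ be her set of reduced strategies and $H_i$ her set of information sets. Put $H_i^\rt:=H_i\cup\{\rt\}$, where $\rt$ is the initial history. For $h\in H_i^\rt$, the profiles that reach $h$ form a set $S_i(h)\times S_{-i}(h)$.

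A \emph{conditional probability system} (CPS) $\mu$ of player $i$ assigns to each event $S_{-i}(h)$, $h\in H_i^\rt$, a probability measure $\mu(\cdot|h)$ on $S_{-i}$ concentrated on that event, such that
\[
\mu(E|h)=\mu(E|h')\,\mu(S_{-i}(h')|h)\quad\text{whenever }E\subseteq S_{-i}(h')\subseteq S_{-i}(h).
\]
A strategy $s_i$ is a \emph{sequential best reply} to $\mu$ if it maximizes expected payoff against $\mu(\cdot|h)$ over $S_i(h)$ at every $h\in H_i$ with $s_i\in S_i(h)$. The set of these strategies, which is nonempty, is $\rho_i(\mu)$. The CPS $\mu$ \emph{strongly believes} $E\subseteq S_{-i}$ if $E$ is nonempty and $\mu(E|h)=1$ for every $h\in H_i^\rt$ such that $S_{-i}(h)$ meets $E$. By the chain rule, every CPS strongly believes the support of $\mu(\cdot|\rt)$.

\subsection{Solution Concepts}

One piece of notation describes all the solution concepts in this paper.

\begin{definition}[Justified Sets]
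Let $\cE$ be a collection of subsets of $S_{-i}$. Then $J_i(\cE)$ is the family of nonempty $K\subseteq S_i$ such that every $s_i\in K$ has a \emph{witness}: a CPS $\mu$ that strongly believes some $E\in\cE$ and satisfies $s_i\in\rho_i(\mu)\subseteq K$. We write $J_i(E)$ for $J_i(\{E\})$.
\end{definition}

The family $J_i(\cE)$ is closed under nonempty unions, and it grows when sets are added to $\cE$.

A nonempty product set $F\subseteq S$ is a \emph{full strong best-reply set} (FSBRS) if $F_i\in J_i(F_{-i})$ for all $i$. One exists in every game, namely the set of strongly rationalizable profiles (Battigalli and Friedenberg, 2012). A nonempty product set $M$ is a \emph{misaligned FSBRS} if there is an FSBRS $F\supseteq M$ with $M_i\in J_i(F_{-i})$ for all $i$. Let $\cF$ and $\cM$ be these two families, and let $\cF_i$ and $\cM_i$ be the families of their $i$-th components.

In Guarino and Ziegler (2022), each player $i$ has a \emph{separating type structure}: a standard type structure with a distinguished set of real types of $i$. It is \emph{degenerate} if all its types of $i$ are real, and a profile of such structures is \emph{common} if the underlying structures coincide. Player $i$'s prediction is the set of strategies that her real types play under RCSBR in her own structure.

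\begin{known}[Guarino and Ziegler, 2022, Propositions 1 and 2]
Across all profiles of separating type structures, the nonempty predictions are exactly the products of sets from $\cM_i$, $i\in I$. Across degenerate profiles they are the products of sets from $\cF_i$. Across common profiles they are the members of $\cM$, and across common and degenerate profiles the members of $\cF$.
\end{known}

\begin{example}[Running Example]
In Figure~\ref{fig:centipede}, \emph{In-Across} is never a sequential best reply. If an FSBRS contained \emph{In-Down}, Bob would have to expect that strategy after \emph{In}. His component would then be $\{Stop\}$, against which \emph{In-Down} is not optimal. It follows that $\cF$ consists of $\{Out\}\times\{Stop\}$ and $\{Out\}\times\{Stop,Go\}$, and that $\cM_a=\{\{Out\}\}$.
\end{example}

\section{Derived Objects}\label{sec:objects}

\subsection{Contextual Type Structures}

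\begin{definition}[Contextual Type Structure]
A \emph{contextual type structure}, or simply a \emph{structure}, specifies for each player $i$ a nonempty measurable space $T_i$ and, for each type $t\in T_i$:
\begin{enumerate}
\item a CPS $\beta(t)$ on $S_{-i}\times T_{-i}$, with conditioning events $S_{-i}(h)\times T_{-i}$ for $h\in H_i^\rt$;
\item a \emph{context} $C(t)\subseteq T_{-i}$ such that $t$ believes $S_{-i}\times C(t)$ at every $h\in H_i^\rt$.
\end{enumerate}
Here $t$ \emph{believes} $E$ at $h$ if $E$ contains a measurable set of $\beta(t)(\cdot|h)$-probability one. The structure is \emph{standard} if $C(t)=T_{-i}$ for all $i$ and $t\in T_i$.
\end{definition}

This notion of belief is the usual one on measurable events, and it is preserved by countable intersections. It spares us any further measurability assumption. We write $\mu_t$ for the marginal CPS of $t\in T_i$ on $S_{-i}$, and $\rho(t):=\rho_i(\mu_t)$.

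\subsection{Epistemic Events}

A type $t\in T_i$ \emph{strongly believes} $E\subseteq S_{-i}\times T_{-i}$ if $E$ meets $S_{-i}\times C(t)$, and $t$ believes $E$ at every $h\in H_i^\rt$ such that $E$ meets $S_{-i}(h)\times C(t)$. Thus $t$ holds on to $E$ for as long as its context permits. Let $R_i^0:=S_i\times T_i$ and
\[
R_i^1:=\{(s,t):s\in\rho(t)\},\qquad
R_i^{m+1}:=\{(s,t)\in R_i^m:t\text{ strongly believes }R_{-i}^m\}\quad(m\ge1),
\]
where $R^m_{-i}:=\prod_{j\ne i}R^m_j$. The event $R_i^\infty:=\bigcap_mR_i^m$ is RCSBR for player $i$. In a standard structure these are the usual events, and $R^m$ is rationality and $(m-1)$-th order strong belief in rationality.

The \emph{level} $\lambda(t)$ is the least $m\ge1$ such that $t$ does not strongly believe $R^m_{-i}$, or $\infty$ if there is none. For $1\le m\le\infty$, we have $(s,t)\in R_i^m$ if and only if $s\in\rho(t)$ and $\lambda(t)\ge m$. The \emph{prediction of order $m$} for a set $U\subseteq T_i$, such as the set of real types, is
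\[
P^m(U):=\bigcup\{\rho(t):t\in U,\ \lambda(t)\ge m\}.
\]
For $D\subseteq T_{-i}$ we put $P^m(D):=\bigcup_{t_{-i}\in D}\prod_{j\ne i}P^m(\{t_j\})$.

\subsection{Patterns, Depth \& Belief-Closed Contexts}

\begin{definition}[Pattern]
A \emph{pattern} $G$ consists of disjoint nonempty sets $V_i$ of \emph{viewpoints}, $i\in I$, and a nonempty set $N(v)\subseteq\prod_{j\ne i}V_j$ for each $v\in V_i$. For any family of sets $(Y_v)$ indexed by the viewpoints, and $v\in V_i$, write
\[
Y_{-v}:=\bigcup_{w\in N(v)}\ \prod_{j\ne i}Y_{w_j}.
\]
A \emph{$G$-structure} is a structure together with, for each $i$, nonempty sets $(T_v)_{v\in V_i}$ whose union is $T_i$, such that $C(t)=T_{-v}$ for all $t\in T_v$.
\end{definition}

Every structure is a $G$-structure for some $G$: take one viewpoint per type. The next two definitions restrict misalignment without fixing a pattern.

\begin{definition}[Depth]
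A profile of nonempty sets $B_j\subseteq T_j$ is a \emph{transparent block} if $C(t)=B_{-j}$ for all $j$ and $t\in B_j$. A type has \emph{depth at most $0$} if it belongs to a transparent block. It has \emph{depth at most $d+1$} if every type that occurs in its context has depth at most $d$.
\end{definition}

A profile of separating type structures is a disjoint union of transparent blocks, so all its types have depth $0$. A type of depth $1$ views her opponents much as the analyst of Guarino and Ziegler (2022) views the players.

\begin{definition}[Belief-Closed Contexts]
A profile of sets $B_j\subseteq T_j$ is \emph{belief-closed} if, for all $j$, every $t\in B_j$ believes $S_{-j}\times B_{-j}$ at every $h\in H_j^\rt$. A structure has \emph{belief-closed contexts} if for every $i$ and $t\in T_i$ there is a belief-closed profile $B(t)$ with $t\in B_i(t)$ and $C(t)=B_{-i}(t)$.
\end{definition}

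One such structure is determined by belief hierarchies alone. Let $(T_i^*,\beta^*)_{i\in I}$ be the universal type structure of Battigalli and Siniscalchi (1999). Its type spaces are compact and metrizable. For every finite structure there are \emph{hierarchy maps} $\varphi_i:T_i\to T_i^*$ such that $\beta^*(\varphi_i(t))$ is the image of $\beta(t)$ under $\mathrm{id}\times\varphi_{-i}$. For $t\in T_i^*$, let $B^*(t)$ be the componentwise intersection of all belief-closed profiles of compact sets that contain $t$. A compact event is believed exactly when it contains the support, so $B^*(t)$ is belief-closed. The \emph{canonical structure} is the universal type structure with contexts $C^*(t):=B^*_{-i}(t)$.

\begin{example}[Running Example, Continued]
Consider the following four types, whose beliefs are point masses.
\begin{center}
\begin{tabular}{@{}lllll@{}}\toprule
Type & Context & Initial belief & Belief at own last node & Best reply\\\midrule
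$t_a$ & $\{t_b,t_b'\}$ & $(Stop,t_b)$ & $(Go,t_b')$ & \emph{Out}\\
$t_a'$ & $\{t_b,t_b'\}$ & $(Go,t_b')$ & $(Go,t_b')$ & \emph{In-Down}\\
$t_b$ & $\{t_a\}$ & $(Out,t_a)$ & $(\textit{In-Down},t_a)$ & \emph{Stop}\\
$t_b'$ & $\{t_a\}$ & $(Out,t_a)$ & $(\textit{In-Across},t_a)$ & \emph{Go}\\\bottomrule
\end{tabular}
\end{center}
Every type strongly believes rationality, so $R^\infty=R^1$. The types $t_a,t_b,t_b'$ form a transparent block, and $t_a'$ has depth $1$. Each context is that of the least belief-closed profile containing the type. The pair $(t_a',t_b')$ produces the play described in the Introduction.
\end{example}

\section{Characterization}\label{sec:characterization}

\subsection{A Given Pattern}

For finite orders we must control both which types reach a level and which types stop there. In the next definition, $L_v^k$ stands for the strategies played from viewpoint $v$ at level exactly $k$. Irrational play has level $0$, and levels are truncated at $m$. These sets may overlap.

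\begin{definition}[Graded Best-Reply System]\label{def:graded}
Fix a pattern $G$ and a finite $m\ge1$. For each $i$ and $v\in V_i$, let $L_v^0,\dots,L_v^m$ be sets whose union is $S_i$, and put
\[
Q_v^k:=\bigcup_{l\ge k}L_v^l,\qquad
\Lambda_v^k:=\bigcup_{w\in N(v)}\ \bigcup_{(k_j)_{j\ne i}:\ \min_jk_j=k}\ \prod_{j\ne i}L_{w_j}^{k_j}.
\]
A pair $(\mu,k)$, where $\mu$ is a CPS of $i$ and $1\le k\le m$, \emph{fits} $v$ if:
\begin{enumerate}[label=(G\arabic*)]
\item $\rho_i(\mu)\subseteq L_v^k$ and $S_i\setminus\rho_i(\mu)\subseteq L_v^0$;
\item $\mu$ strongly believes $Q^l_{-v}$ for $1\le l<k$;
\item if $k<m$ and $Q^k_{-v}\neq\emptyset$, then $\mu(\Lambda_v^{k-1}|h)>0$ for some $h\in H_i^\rt$ such that $S_{-i}(h)$ meets $Q^k_{-v}$.
\end{enumerate}
The array $(L^k_v)$ is a \emph{graded best-reply system} if, for every $v$, each $L_v^k$ with $k\ge1$ is the union of $\rho_i(\mu)$ over the pairs $(\mu,k)$ that fit $v$, and $L_v^0$ is the union of $S_i\setminus\rho_i(\mu)$ over all pairs that fit $v$. The system \emph{induces} the sets $Q_v^k$, $1\le k\le m$.
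\end{definition}

\begin{theorem}\label{thm:pattern}
Fix a game and a pattern $G$.
\begin{enumerate}
\item Let $Q_v\subseteq S_i$ be nonempty for all $i$ and $v\in V_i$. There is a $G$-structure with $P^\infty(T_v)=Q_v$ for all $v$ if and only if $Q_v\in J_i(Q_{-v})$ for all $i$ and $v\in V_i$.
\item Let $m\ge1$ be finite, and let $Q_v^k\subseteq S_i$ for all $i$, $v\in V_i$ and $1\le k\le m$. There is a $G$-structure with $P^k(T_v)=Q_v^k$ for all such $v$ and $k$ if and only if these sets are induced by a graded best-reply system.
\end{enumerate}
In both parts, each $T_v$ can be taken finite.
\end{theorem}

\begin{remark}[Separating Type Structures]\label{rem:GZ}
With one viewpoint per player, Part (1) yields $\cF$. Now give each player $i$ two viewpoints, $i^\heartsuit$ for her real types and $i^\bullet$ for all her types, and let every $N(v)$ consist of all profiles of opponents' viewpoints. The resulting structures are standard. With $F_i:=Q_{i^\heartsuit}\cup Q_{i^\bullet}$, the condition in Part (1) implies $F\in\cF$ and $\prod_iQ_{i^\heartsuit}\in\cM$. Conversely, if $M\in\cM$ is supported by $F\in\cF$, the condition holds with $Q_{i^\heartsuit}=M_i$ and $Q_{i^\bullet}=F_i$. The two non-common cases arise from $|I|$ disjoint copies of these patterns, reading player $i$'s prediction in copy $i$. This recovers the theorem of Guarino and Ziegler.\footnote{They identify types with hierarchies. This makes no difference: by induction on $m$, the hierarchy maps from a finite standard structure onto its image preserve and reflect every $R^m$.} Part (2), applied to the same four patterns, gives its finite-order counterpart.
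\end{remark}

Condition (G3) says that a type can stop at level $k$ only if it has an opportunity to fail to believe $R^k_{-i}$. For instance, suppose there are two players and Bob's payoff is constant. His sets $L^0_v$ are then empty. If $m\ge2$, no pair $(\mu,1)$ fits a viewpoint of Ann, so her predictions of orders $1$ and $2$ coincide. Conditions (G1) and (G2) do not detect this.

\subsection{Across Patterns}

Let $\cK=(\cK_j)_{j\in I}$, where $\cK_j$ is a family of nonempty subsets of $S_j$. A \emph{box} for player $i$ is a set $\prod_{j\ne i}K_j$ with $K_j\in\cK_j$. Define
\[
\Phi_i(\cK):=J_i\bigl(\{E\subseteq S_{-i}:E\text{ is a nonempty union of boxes}\}\bigr).
\]
The operator $\Phi=(\Phi_i)_{i\in I}$ is monotonic. Let $\cA_i^0$ consist of all nonempty subsets of $S_i$, and $\cD_i^0$ of all nonempty unions of members of $\cM_i$. Put
\[
\cA^{m+1}:=\Phi(\cA^m),\qquad \cD^{d+1}:=\Phi(\cD^d).
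\]
The sequence $(\cA^m)$ decreases and, by finiteness, reaches the greatest fixed point $\cA^\infty$ of $\Phi$. This fixed point contains every $\cK$ with $\cK\subseteq\Phi(\cK)$.

\begin{definition}[Nested Best-Reply Sets]
The family $\cN$ of \emph{nested best-reply sets} is defined by induction on cardinality. A nonempty product set $Q\subseteq S$ belongs to $\cN$ if, for every $i$,
\[
Q_i\in J_i\bigl(\{Q_{-i}\}\cup\{Q'_{-i}:Q'\in\cN,\ Q'\subsetneq Q\}\bigr).
\]
We put $\cB_i:=J_i(\{Q_{-i}:Q\in\cN\})$.
\end{definition}

Clearly $\cF\subseteq\cN$. In the running example, $\{Out,\textit{In-Down}\}\times\{Stop,Go\}$ belongs to $\cN\setminus\cF$.

\begin{theorem}\label{thm:classes}
Fix a game, a player $i$, and a nonempty $K\subseteq S_i$.
\begin{enumerate}
\item Let $1\le m\le\infty$. Then $K=P^m(U)$ for some $U\subseteq T_i$ in some structure if and only if $K\in\cA_i^m$.
\item Let $d\ge0$ be finite. Then $K=P^\infty(U)$ for some set $U\subseteq T_i$ of types of depth at most $d$ in some structure if and only if $K\in\cD_i^d$.
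\item We have $K=P^\infty(U)$ for some $U\subseteq T_i$ in some structure with belief-closed contexts if and only if $K\in\cB_i$. In that case, $K=P^\infty(U)$ also for a finite set $U$ of types of the canonical structure.
\end{enumerate}
In each of the three equivalences, the structure can be taken finite.
\end{theorem}

By taking disjoint unions of structures, sets that are attainable player by player are attainable jointly. So in each case the analyst's nonempty predictions are exactly the products of the sets listed.

\section{Strong Belief vs.\ Initial Belief}\label{sec:initial}

For a product set $X\subseteq S$, let $\Psi_i(X)$ be the union of $\rho_i(\mu)$ over the CPSs with $\mu(X_{-i}|\rt)=1$, and let $\Psi(X):=\prod_i\Psi_i(X)$. Put $W^m:=\Psi^m(S)$. The set $W^\infty:=\bigcap_mW^m$ consists of the \emph{initially rationalizable} profiles (Ben-Porath, 1997). This procedure places no restriction on beliefs after a surprise. We also iterate $\Psi$ from below, setting $X_i^0:=\bigcup_{F\in\cF}F_i$ and $X^{d+1}:=\Psi(X^d)$. Thus $X^0_i$ is the set of all strategies of $i$ allowed in Guarino and Ziegler (2022).

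The next property is in the spirit of the genericity condition of Brandenburger, Danieli and Friedenberg (2021).

\begin{definition}[Regular Game]
A game is \emph{regular} if, whenever $s_i\in\rho_i(\mu)$ and $\mu$ strongly believes $E\subseteq S_{-i}$, there is a CPS $\nu$ that strongly believes $E$ and has $\rho_i(\nu)=\{s_i\}$.
\end{definition}

\begin{theorem}\label{thm:regular}
\leavevmode
\begin{enumerate}
\item For every extensive form, the game is regular for all payoffs outside a closed Lebesgue-null subset of $\mathbb R^{Z\times I}$.
\item In every game, each member of $\cA_i^m$ is a subset of $W_i^m$ for $m\le\infty$, and each member of $\cD_i^d$ is a subset of $X_i^d$. The sequence $(X^d)$ increases and is constant from $d=\sum_i(|S_i|-1)$ on.
\item In a regular game, $\cA_i^m$ consists of all nonempty subsets of $W_i^m$, and $\cD_i^d$ of all nonempty subsets of $X_i^d$. In particular, a strategy is consistent with RCSBR in some structure if and only if it is initially rationalizable.
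\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}\toprule
Misalignment & Every game & Regular games\\\midrule
depth $0$ & unions of members of $\cM_i$ & subsets of $X_i^0$\\
depth at most $d$ & $\cD_i^d$ & subsets of $X_i^d$\\
unrestricted & $\cA_i^\infty$ & subsets of $W_i^\infty$\\\bottomrule
\end{tabular}
\caption{The nonempty predictions of RCSBR for player $i$.}
\label{tab:summary}
\end{table}

The last theorem shows that no row of Table~\ref{tab:summary} reduces to another. For two players, its first part also shows that the bound $\sum_i(|S_i|-1)$ is sharp up to an additive constant of $2$.

\begin{theorem}\label{thm:tight}
\leavevmode
\begin{enumerate}
\item For every $n\ge2$ there is a regular two-player game with $|S_a|+|S_b|=n+4$ and $X^0\subsetneq X^1\subsetneq\dots\subsetneq X^n$.
\item There is a regular two-player game in which RCSBR allows one and the same strategy profile at every finite depth and under belief-closed contexts, but allows at least three strategies of each player under unrestricted contexts.
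\item It is NP-hard to decide whether a given strategy is consistent with RCSBR in each of the following classes: standard structures, separating type structures, types of depth at most $d$ (for any fixed $d$), types of finite depth, and structures with belief-closed contexts. This holds for two-player, two-stage games whose reduced strategic form is part of the input.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

\subsection{On Ties}

Regularity cannot be dropped from Part (3) of Theorem~\ref{thm:regular}. Let Ann choose \emph{Out}, \emph{Left} or \emph{Right}, which pay her $0$, $0$ and $-1$ whatever Bob does. Unless she chooses \emph{Out}, Bob guesses her move, and he earns $1$ if he is right and $0$ otherwise. Guessing \emph{Right} is initially rationalizable, since Bob may initially expect \emph{Out}. However, $\cA_a^1=\{\{Out,Left\}\}$, because a context that makes \emph{Out} rational also makes \emph{Left} rational. Under RCSBR, Bob therefore guesses \emph{Left} in every structure.

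\subsection{On Product Contexts}

With three or more players, a context may rule out a combination of opponents' types without ruling out any one of them. To exclude this in Theorem~\ref{thm:pattern}, take each $N(v)$ to be a product. Parts (1) and (2) of Theorem~\ref{thm:classes} hold for product contexts, with the same proof, if $\Phi$ is defined with single boxes in place of unions of boxes. We do not claim Part (3) of Theorem~\ref{thm:regular} for that variant, since its proof uses the support of a possibly correlated belief. With two players the distinction does not arise.

\appendix
\section{Proofs}\label{app:proofs}

We start with two lemmas. The first passes from types to first-order beliefs, and the second goes back. We use the convention $\infty+1=\infty$.

\begin{lemma}\label{lem:project}
Let $1\le m\le\infty$ and let $t\in T_i$ have $\lambda(t)\ge m+1$. Suppose that $D\subseteq C(t)$ and that $t$ believes $S_{-i}\times D$ at every $h\in H_i^\rt$. Then $\mu_t$ strongly believes $P^m(D)$.
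\end{lemma}

\begin{proof}
Let $h=\rt$, or let $h$ be such that $S_{-i}(h)$ meets $P^m(D)$. For every finite $k$ with $1\le k\le m$, the type $t$ strongly believes $R^k_{-i}$, and $R_{-i}^k$ meets $S_{-i}(h)\times C(t)$. (For $h=\rt$, the latter is part of the definition of strong belief.) So $t$ believes all these events at $h$. Hence it believes $R_{-i}^m\cap(S_{-i}\times D)$, which is contained in $P^m(D)\times T_{-i}$. Thus $\mu_t(P^m(D)|h)=1$. The case $h=\rt$ also shows that $P^m(D)$ is nonempty.
\end{proof}

All the type spaces that we construct carry the discrete $\sigma$-algebra. Given a CPS $\mu$ of $i$ and a map $\tau:S_{-i}\to C\subseteq T_{-i}$, let $\mu^\tau$ be the image of $\mu$ under $s_{-i}\mapsto(s_{-i},\tau(s_{-i}))$. The preimage of $S_{-i}(h)\times T_{-i}$ is $S_{-i}(h)$, so $\mu^\tau$ is a CPS. It has marginal $\mu$ and is concentrated on $S_{-i}\times C$. Note also that $R^1$ and $P^1$ depend only on the marginals $\mu_t$.

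\begin{lemma}\label{lem:lift}
\leavevmode
\begin{enumerate}
\item Suppose that every type has been assigned a marginal CPS, and that $\mu_t$ strongly believes $P^1(C(t))$ for a given $t\in T_i$. Then there is $\tau:S_{-i}\to C(t)$ such that, with $\beta(t)=\mu_t^\tau$, the type $t$ strongly believes $R^1_{-i}$.
\item In any structure, if $t$ strongly believes $R^1_{-i}$ and every type occurring in $C(t)$ has level at least $m$, where $1\le m\le\infty$, then $\lambda(t)\ge m+1$.
\item If a set of types contains every type occurring in the contexts of its members, and each member strongly believes the opponents' rationality, then each member has level $\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part (1), choose $\tau$ so that $(s_{-i},\tau(s_{-i}))\in R^1_{-i}$ whenever $s_{-i}\in P^1(C(t))$. The event $R^1_{-i}$ meets $S_{-i}(h)\times C(t)$ exactly when $P^1(C(t))$ meets $S_{-i}(h)$. This happens at $h=\rt$. Whenever it happens, $\mu_t(P^1(C(t))|h)=1$, so $t$ believes $R^1_{-i}$ at $h$.

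For Part (2), whether $t$ strongly believes $E$ depends only on $E\cap(S_{-i}\times C(t))$. This intersection is the same for all $E=R^k_{-i}$ with $1\le k\le m$. Part (3) follows from Part (2) by induction on $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
\emph{Part (1).} Suppose $P^\infty(T_v)=Q_v$ for all $v$, so that $P^\infty(T_{-v})=Q_{-v}$. Each $s\in Q_v$ belongs to $\rho(t)\subseteq Q_v$ for some $t\in T_v$ of level $\infty$. By Lemma~\ref{lem:project}, $\mu_t$ strongly believes $Q_{-v}$. Thus $Q_v\in J_i(Q_{-v})$.

Conversely, let $T_v:=\{v\}\times Q_v$. Give the type $(v,s)$ the context $T_{-v}$ and, as its marginal, a witness for $s\in Q_v$. Then $P^1(T_v)=Q_v$ and $P^1(T_{-v})=Q_{-v}$. By Lemma~\ref{lem:lift}, beliefs can be chosen so that every type has level $\infty$. Then $P^\infty(T_v)=Q_v$.

\smallskip
\emph{Part (2), necessity.} In a $G$-structure, let $g(s,t):=\min\{\lambda(t),m\}$ if $s\in\rho(t)$, and $g(s,t):=0$ otherwise. For profiles, let $g(s_{-i},t_{-i}):=\min_{j\ne i}g(s_j,t_j)$. Define
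\begin{equation}\label{eq:L}
L_v^k=\{s:g(s,t)=k\text{ for some }t\in T_v\}.
\end{equation}
These sets cover $S_i$ and induce $Q^k_v=P^k(T_v)$. From \eqref{eq:L} we obtain
\begin{equation}\label{eq:Lambda}
\begin{aligned}
\Lambda_v^k&=\{s_{-i}:g(s_{-i},t_{-i})=k\text{ for some }t_{-i}\in T_{-v}\},\\
Q_{-v}^k&=\{s_{-i}:g(s_{-i},t_{-i})\ge k\text{ for some }t_{-i}\in T_{-v}\}.
\end{aligned}
\end{equation}
It suffices to show that $(\mu_t,k)$ fits $v$ whenever $t\in T_v$ and $k=\min\{\lambda(t),m\}$. The two union requirements in Definition~\ref{def:graded} then follow from \eqref{eq:L} and (G1).

Condition (G1) holds by \eqref{eq:L}, and (G2) holds by Lemma~\ref{lem:project}. For (G3), let $k<m$ and $Q^k_{-v}\ne\emptyset$. Then $R^k_{-i}$ meets $S_{-i}\times C(t)$, but $t$ does not strongly believe it. So there is an $h$ such that $S_{-i}(h)$ meets $Q^k_{-v}$ and $t$ does not believe $R^k_{-i}$ at $h$. At this $h$, the type believes $S_{-i}\times T_{-v}$. It also believes $R^{k-1}_{-i}$, trivially if $k=1$ and by strong belief otherwise. If $\mu_t(\Lambda_v^{k-1}|h)$ were zero, it would believe $(S_{-i}\setminus\Lambda_v^{k-1})\times T_{-i}$ as well. By \eqref{eq:Lambda}, the intersection of these three events lies in $R^k_{-i}$, a contradiction.

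\smallskip
\emph{Part (2), sufficiency.} Given a graded best-reply system, choose for each $v$ finitely many fitting pairs that already yield all the unions in Definition~\ref{def:graded}. Let $T_v$ consist of the corresponding triples $(v,\mu,k)$. It is nonempty because the sets $L^k_v$ cover $S_i$. For $t=(v,\mu,k)$, now define $g(s,t):=k$ if $s\in\rho_i(\mu)$ and $g(s,t):=0$ otherwise, and extend $g$ to profiles by taking minima. Then \eqref{eq:L} holds, and hence so does \eqref{eq:Lambda}.

Give $t=(v,\mu,k)$ the context $T_{-v}$ and the belief $\mu^\tau$, where $\tau:S_{-i}\to T_{-v}$ is chosen as follows. If $s_{-i}\in\Lambda_v^{k-1}$, then $g(s_{-i},\tau(s_{-i}))=k-1$. Otherwise $\tau(s_{-i})$ maximizes $g(s_{-i},\cdot)$ over $T_{-v}$.

We claim that $R_j^l=\{g\ge l\}$ for all $j$ and $1\le l\le m$. This is clear for $l=1$. Assume it for some $l<m$, and take $t=(v,\mu,k)\in T_i$. By \eqref{eq:Lambda}, $R^l_{-i}$ meets $S_{-i}(h)\times T_{-v}$ exactly when $Q^l_{-v}$ meets $S_{-i}(h)$.
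\begin{itemize}[leftmargin=*]
\item If $k>l$, then $\mu$ strongly believes $Q^l_{-v}$ by (G2). Moreover, $g(s_{-i},\tau(s_{-i}))\ge l$ for every $s_{-i}\in Q^l_{-v}$, under either clause of the definition of $\tau$. So $t$ strongly believes $R^l_{-i}$.
\item If $k=l$, then either $Q^l_{-v}$ is empty, or $t$ assigns positive probability to $\{g=l-1\}$ at the information set given by (G3). In both cases $t$ does not strongly believe $R^l_{-i}$.
\item If $k<l$, then no pair $(s,t)$ belongs to $R_i^l$.
\end{itemize}
Hence $R_i^{l+1}=\{g\ge l+1\}$, which proves the claim. By \eqref{eq:L}, $P^l(T_v)=Q_v^l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
Taking disjoint unions of finite structures, or adding new types, leaves the beliefs and contexts of the old types as they were. By induction, it also preserves their levels and their depth bounds. Say that a set $U$ of types of one player in a finite structure \emph{$m$-realizes} $K$ if all its members have level at least $m$ and $P^1(U)=K$. In that case $P^m(U)=K$.

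\smallskip
\emph{Extension step.} Suppose that, for all $j$, every $K_j\in\cK_j$ is $m$-realized by a set $U(K_j)$, and let $K\in\Phi_i(\cK)$. Take the disjoint union of the structures involved. For each $s\in K$, choose a witness $\mu$ and a union $E$ of boxes that $\mu$ strongly believes. Add a type $t_s$ with marginal $\mu$, whose context is the union of the sets $\prod_{j\ne i}U(K_j)$ over those boxes. Then $P^1(C(t_s))=E$. By Lemma~\ref{lem:lift}, $t_s$ can be given level at least $m+1$. So the new types $(m+1)$-realize $K$. If the sets $U(K_j)$ consist of types of depth at most $d$, the new types have depth at most $d+1$.

\smallskip
\emph{Part (1).} Every CPS strongly believes $S_{-i}$, so $\cA_i^1$ consists of all nonempty unions of sets $\rho_i(\mu)$. Any finitely many CPSs are marginals of types in a finite structure. This settles $m=1$.

Assume the statement for a finite $m$ and all players. If $\lambda(t)\ge m+1$, then $\mu_t$ strongly believes $P^m(C(t))$ by Lemma~\ref{lem:project}. This set is a nonempty union of boxes with sides in $\cA^m$. So every nonempty $P^{m+1}(U)$ belongs to $\cA_i^{m+1}$. For the converse, discard the types of level below $m$ from the sets $U$ given by the induction hypothesis, and apply the extension step.

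Now let $m=\infty$. If $U'$ is the set of types of level $\infty$ in $U$, then $P^\infty(U)=P^k(U')$ for every finite $k\ge1$. So $P^\infty(U)$ belongs to $\cA_i^\infty$ if it is nonempty. For the converse, create a set of types $U(K_j):=\{(j,K_j,s):s\in K_j\}$ for every $j$ and $K_j\in\cA_j^\infty$. Since $\cA^\infty=\Phi(\cA^\infty)$, all these types can be given marginals and contexts at once by the rule of the extension step. Then $P^1(U(K_j))=K_j$, and Parts (1) and (3) of Lemma~\ref{lem:lift} give every type level $\infty$.

\smallskip
\emph{Part (2).} Let $t\in T_i$ have level $\infty$ and belong to a transparent block $B$. Put $F_j:=P^\infty(B_j)$. By Lemma~\ref{lem:project}, $\mu_t$ strongly believes $F_{-i}$, so every $F_j$ is nonempty. The same lemma, applied to each type of level $\infty$ in $B$, gives $F\in\cF$. Hence $\rho(t)\times F_{-i}\in\cM$. This proves necessity for $d=0$. By Theorem~\ref{thm:pattern} and Remark~\ref{rem:GZ}, each member of $\cM_i$ is $\infty$-realized in a finite standard structure. Disjoint unions then give sufficiency for $d=0$.

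Assume the statement for $d$. If $t$ has level $\infty$ and depth at most $d+1$, then $\mu_t$ strongly believes $P^\infty(C(t))$, which is a nonempty union of boxes with sides in $\cD^d$. This gives necessity for $d+1$. The extension step with $m=\infty$ gives sufficiency.

\smallskip
\emph{Part (3), necessity.} Fix a structure with belief-closed contexts. For a belief-closed profile $B$, put $Q(B):=\prod_jP^\infty(B_j)$. We show by induction on $|Q(B)|$ that $Q(B)\in\cN$ whenever it is nonempty.

Let $t\in B_j$ have level $\infty$. The componentwise intersection $B':=B\cap B(t)$ is belief-closed, contains $t$, and satisfies $B'_{-j}\subseteq C(t)$. By Lemma~\ref{lem:project}, $\mu_t$ strongly believes $Q_{-j}(B')$. Thus $Q(B')$ is a nonempty subset of $Q(B)$. It either equals $Q(B)$ or belongs to $\cN$ by the induction hypothesis. Since $Q_j(B)$ is the union of $\rho(t)$ over such $t$, we get $Q(B)\in\cN$.

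Now take any $t\in U$ of level $\infty$. By Lemma~\ref{lem:project}, $\mu_t$ strongly believes $Q_{-i}(B(t))$. So $Q(B(t))$ is nonempty and belongs to $\cN$. Hence every nonempty $P^\infty(U)$ belongs to $\cB_i$.

\smallskip
\emph{Part (3), sufficiency.} Create a type $(Q,j,s)$ of player $j$ for every $Q\in\cN$ and $s\in Q_j$. For $Q\in\cN$, let $B^Q_j$ be the set of those types $(Q'',j,s)$ with $Q''\subseteq Q$. Give $(Q,j,s)$ as its marginal a witness for $s\in Q_j$. This witness strongly believes $Q'_{-j}$ for some $Q'\in\cN$ with $Q'\subseteq Q$, and we give the type the context $B_{-j}^{Q'}$. Then $P^1(B_j^Q)=Q_j$ for all $Q$ and $j$.

Given $K\in\cB_i$, add one further type of $i$ for each $s\in K$. Its marginal is a witness for $s\in K$, which strongly believes $Q'_{-i}$ for some $Q'\in\cN$, and its context is $B^{Q'}_{-i}$. Let $U$ be the set of these further types. By Lemma~\ref{lem:lift}, all types can be given level $\infty$, and then $P^\infty(U)=K$. Each $B^Q$ is belief-closed, and it remains so if a type with context $B^Q_{-j}$ is added to $B^Q_j$. So this finite structure has belief-closed contexts.

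Finally, apply the hierarchy maps $\varphi$ to this structure. They preserve marginals, so they preserve and reflect rationality. Let $t\in T_i$ and $t^*=\varphi_i(t)$. The profile $\varphi(B(t))$ is finite, belief-closed and contains $t^*$. Therefore $C^*(t^*)\subseteq\varphi_{-i}(C(t))$. If the opponents' rationality meets $S_{-i}(h)\times C^*(t^*)$ in the canonical structure, it thus meets $S_{-i}(h)\times C(t)$ in the finite one. Then $t$ believes it at $h$, and so does $t^*$. At $\rt$, the type $t^*$ believes both the opponents' rationality and $S_{-i}\times C^*(t^*)$, so these events meet. Hence $t^*$ strongly believes the opponents' rationality. Part (3) of Lemma~\ref{lem:lift} applies to the image of $\varphi$, and gives $P^\infty(\varphi_i(U))=K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
\emph{Part (1).} Fix $i$, $s\in S_i$ and $E\subseteq S_{-i}$. Let $Y\subseteq\mathbb R^Z$ be the set of payoffs $u_i$ for which $s\in\rho_i(\mu)$ for some $\mu$ that strongly believes $E$. Let $Y'$ be the set for which $\rho_i(\mu)=\{s\}$ for some such $\mu$. Both sets are semialgebraic by the Tarski--Seidenberg theorem. Let $e\in\mathbb R^Z$ be the indicator of the terminal histories that $s$ allows.

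We claim that $u_i+\varepsilon e\in Y'$ whenever $u_i\in Y$ and $\varepsilon>0$. Keep the same $\mu$. At each information set that $s$ allows, the expected payoff of $s$ rises by $\varepsilon$ and that of any other strategy by at most $\varepsilon$. So $s$ remains a sequential best reply. Let $s'\ne s$. Since these are reduced strategies, they choose different actions at some $h\in H_i$ that both allow. Against any $s_{-i}\in S_{-i}(h)$, the strategy $s'$ reaches $h$ and departs from $s$ there, so its payoff does not rise at all. Thus $s'$ is now strictly worse than $s$ at $h$, which proves the claim.

It follows that every line parallel to $e$ meets $Y\setminus Y'$ at most once. By Fubini's theorem, $Y\setminus Y'$ is null. A null semialgebraic set has dimension less than $|Z|$, and so does its closure (Bochnak, Coste and Roy, 1998, Section 2.8). There are finitely many triples $(i,s,E)$, and the game is regular whenever each $u_i$ avoids the corresponding closures.

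\smallskip
\emph{Parts (2) and (3).} For a product set $X$, let $\wp(X)$ be the profile of the families of nonempty subsets of the sets $X_j$. A CPS that strongly believes a subset of $X_{-i}$ gives $X_{-i}$ initial probability one. So
\begin{equation}\label{eq:PhiPsi}
\Phi(\wp(X))\subseteq\wp(\Psi(X)).
\end{equation}
Suppose the game is regular, and let $s\in\rho_i(\mu)$ with $\mu(X_{-i}|\rt)=1$. The CPS $\mu$ strongly believes the support of $\mu(\cdot|\rt)$, which is a union of one-point boxes of $\wp(X)$. By regularity, $\{s\}\in\Phi_i(\wp(X))$. Closure under unions then gives equality in \eqref{eq:PhiPsi}.

We have $\cA^0=\wp(S)$ and $\cD^0\subseteq\wp(X^0)$. In a regular game the latter is an equality, because $\{s\}\times F_{-i}\in\cM$ whenever $F\in\cF$ and $s\in F_i$. The statements on $\cA^m$ and $\cD^d$ follow by induction, and for $m=\infty$ by intersection.

Lastly, $X^0$ is nonempty, $X^0\subseteq\Psi(X^0)$, and $\Psi$ is monotonic. So $(X^d)$ increases, and it adds at least one strategy at each step until it stops. This allows at most $\sum_i(|S_i|-1)$ strict steps.
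\end{proof}

For the last proof, say that a strategy \emph{needs} a set $E$ of opponent's strategies if $\mu(E|\rt)>0$ for every CPS $\mu$ to which it is a sequential best reply.

\begin{lemma}\label{lem:safe}
Consider a two-player game in which each player has a strategy $o$, and every other strategy needs the set of the opponent's strategies other than $o$. Let $O:=\{o\}\times\{o\}$. Then at least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\cB_i=\cD_i^d=\{\{o\}\}$ for both $i$ and all $d$.
\item There is a nonempty product set $Q\ne O$ such that, for both $i$, every strategy in $Q_i\setminus\{o\}$ is a sequential best reply to a CPS that strongly believes $Q_{-i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The only sequential best reply to a CPS that is initially concentrated on $o$ is $o$. So $O\in\cF\subseteq\cN$. If $\cN=\{O\}$, then (a) follows from the definitions. Otherwise, take $Q$ minimal in $\cN\setminus\{O\}$. The witness of a strategy other than $o$ cannot strongly believe $\{o\}$, so it strongly believes $Q_{-i}$.
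\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\emph{Part (1).} Ann chooses among $o$, $x$ and the actions $c_k$ with $k$ odd and $1\le k\le n$. Simultaneously, Bob chooses among the actions $c_k$ with $k$ even and $0\le k\le n$. If Bob chose $c_0$ and Ann chose $c_1$ or $x$, Bob learns only this and chooses $y$ or $z$. Otherwise the game ends. There are $n+4$ reduced strategies in total.

Ann earns $0$ from $o$. She earns $1$ from $c_1$ against $c_0z$ and from $c_k$ against $c_{k-1}$ for $k\ge3$, and $-1$ in all other cases. For $k\ge2$, Bob earns $2$ from $c_k$ against $c_{k-1}$, and $-1$ from $c_k$ against anything else. He earns $1$ from $c_0y$ against $c_1$ and from $c_0z$ against $x$, and $0$ from these two strategies in all other cases.

The strategy $x$ is never a best reply. Comparison with $o$ or $c_0y$ shows that $c_1$ needs $\{c_0z\}$ and that $c_k$ needs $\{c_{k-1}\}$ for $k\ge2$. So an FSBRS $F$ that contains some $c_k$ with $k\ge1$ contains $c_1$ and $c_0z$, but not $x$. A CPS that strongly believes $F_a$ is then certain of $c_1$ at Bob's second move, where $z$ is not optimal. This is a contradiction.

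On the other hand, $\{o\}\times\{c_0y,c_0z\}$ is an FSBRS. Indeed, $o$ is the unique best reply to $c_0y$. If Bob initially expects $o$, then $c_0y$ is his unique sequential best reply when he revises to $c_1$, and $c_0z$ when he revises to $x$. So this FSBRS equals $X^0$. Each $c_k$ with $k\ge1$ is the unique best reply to the strategy it needs. Hence $X^k$ is obtained from $X^{k-1}$ by adding exactly $c_k$, for $1\le k\le n$.

Every comparison between distinct terminal histories used here is strict. The argument therefore survives small changes in payoffs, and Part (1) of Theorem~\ref{thm:regular} provides a regular game.

\smallskip
\emph{Part (2).} Modify the unperturbed game above with $n=3$. Give Bob a further action $o$, which ends the game and pays him $0$. Against it, Ann earns $0$ from $o$ and $-1$ otherwise. Let $c_0y$ and $c_0z$ pay Bob $1$ against $c_3$, and lower all their other payoffs by $2$.

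Now $c_1$ needs $\{c_0z\}$, both $c_0y$ and $c_0z$ need $\{c_3\}$, $c_3$ needs $\{c_2\}$, and $c_2$ needs $\{c_1\}$. A set $Q$ as in Lemma~\ref{lem:safe}(b) would contain $c_1$ and $c_0z$ but not $x$, which is impossible as before. So Lemma~\ref{lem:safe}(a) holds.

However, each strategy in the cycle $c_1,c_0z,c_3,c_2$ is a sequential best reply to a CPS that is initially concentrated on the next one. (For $c_0z$, Bob revises to $x$.) These four strategies, and both strategies $o$, are therefore initially rationalizable. Again the argument survives small changes in payoffs. Choose a regular game nearby and apply Theorems~\ref{thm:classes} and~\ref{thm:regular}.

\smallskip
\emph{Part (3).} We reduce from satisfiability. Take a formula in conjunctive normal form with $r\ge1$ nonempty clauses $c$. Let $\ell$ range over the literals of its variables, and let $\bar\ell$ be the negation of $\ell$. Ann chooses among $o$, $x$, $f$, $a^*$, the actions $a_c$ and the actions $a_\ell$. Simultaneously, Bob chooses among $o$, the actions $b_c$ and the actions $b_\ell$. If Bob chose $b_\ell$ and Ann chose one of $a_{\bar\ell}$, $f$, $x$, then Bob learns only this, at an information set $h_\ell$, and chooses $y$ or $z$. Otherwise the game ends. The game and its reduced strategic form have polynomial size.

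A player who chooses $o$ earns $0$. All other payoffs are $-1$, with the following exceptions.
\begin{center}
\begin{tabular}{@{}ll@{\qquad}ll@{}}\toprule
Ann & Payoff & Bob & Payoff\\\midrule
$a^*$ & $1$ against every $b_c$ & $b_c$ & $1$ against $a_\ell$ with $\ell\in c$\\
$a_c$ & $-2r$ against $b_c$; $2$ against $b_{c'}$, $c'\ne c$ & $b_\ell y$ & $1$ against $a^*$; $-2$ against $x$\\
$a_\ell$ & $1$ against $b_\ell y$ and $b_\ell z$ & $b_\ell z$ & $1$ against $a^*$; $-2$ against $a_{\bar\ell}$ and $f$\\
$f$ & $2$ against every $b_\ell y$ & & \\\bottomrule
\end{tabular}
\end{center}

Suppose the formula is satisfiable, and let $A$ be the set of true literals under a satisfying assignment. Put
\[
F_a:=\{a^*\}\cup\{a_\ell:\ell\in A\},\qquad
F_b:=\{b_c:c\text{ a clause}\}\cup\{b_\ell z:\ell\in A\}\cup\{b_\ell y:\ell\notin A\}.
\]
For Ann, $a^*$ is the unique best reply to the uniform belief on the strategies $b_c$, and $a_\ell$ is the unique best reply to $b_\ell z$. For Bob, order $S_a$ with the members of $F_a$ first and $x$ next. Consider the CPS that is concentrated, at each information set, on the first strategy compatible with it. This CPS strongly believes $F_a$. If the order starts with $a^*$, then at $h_\ell$ Bob expects $x$ when $\ell\in A$ and $a_{\bar\ell}$ when $\ell\notin A$. His sequential best replies are then exactly the strategies $b_\ell z$ with $\ell\in A$ and $b_\ell y$ with $\ell\notin A$. If the order starts with $a_\ell$, where $\ell\in A\cap c$, they are the strategies $b_{c'}$ with $\ell\in c'$, and these include $b_c$. So $F\in\cF$. Hence $a^*$ is consistent with RCSBR in a standard structure, and therefore in every class listed.

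Suppose the formula is unsatisfiable. Comparison with $o$ shows that $x$ is never a best reply, and that:
\begin{itemize}[leftmargin=*]
\item $a^*$ and each $a_c$ need the set of all strategies $b_{c'}$, and $b_c$ needs $\{a_\ell:\ell\in c\}$;
\item $a_\ell$ needs $\{b_\ell y,b_\ell z\}$, and $f$ needs the set of all strategies $b_\ell y$;
\item $b_\ell y$ and $b_\ell z$ need $\{a^*\}$.
\end{itemize}
Moreover, $a^*$ needs $\{b_c\}$ for every $c$, since otherwise $a_c$ is strictly better. Likewise $a_\ell$ needs $\{b_\ell z\}$, since otherwise $f$ is strictly better.

Let $Q$ be as in Lemma~\ref{lem:safe}(b). Then $x\notin Q_a$. Following the needs from any strategy in $Q$ other than $o$ leads to $a^*\in Q_a$. Hence every $b_c$ is in $Q_b$, and $A:=\{\ell:a_\ell\in Q_a\}$ meets every clause. Since the formula is unsatisfiable, $A$ contains some $\ell$ together with $\bar\ell$. From $a_\ell\in Q_a$ we get $b_\ell z\in Q_b$. From $a_{\bar\ell}\in Q_a$, a CPS that strongly believes $Q_a$ is concentrated on $\{a_{\bar\ell},f\}$ at $h_\ell$. There $y$ is strictly better than $z$, a contradiction. So Lemma~\ref{lem:safe}(a) holds. By Theorem~\ref{thm:classes}, $a^*$ is not consistent with RCSBR in any class listed.
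\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item Battigalli, P., and A. Friedenberg (2012). Forward induction reasoning revisited. \emph{Theoretical Economics} 7, 57--98.
\item Battigalli, P., and M. Siniscalchi (1999). Hierarchies of conditional beliefs and interactive epistemology in dynamic games. \emph{Journal of Economic Theory} 88, 188--230.
\item Battigalli, P., and M. Siniscalchi (2002). Strong belief and forward induction reasoning. \emph{Journal of Economic Theory} 106, 356--391.
\item Ben-Porath, E. (1997). Rationality, Nash equilibrium and backwards induction in perfect-information games. \emph{Review of Economic Studies} 64, 23--46.
\item Bochnak, J., M. Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\item Brandenburger, A., A. Danieli, and A. Friedenberg (2021). The implications of finite-order reasoning. \emph{Theoretical Economics} 16, 1605--1654.
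\item Brandenburger, A., and A. Friedenberg (2010). Self-admissible sets. \emph{Journal of Economic Theory} 145, 785--811.
\item Guarino, P., and G. Ziegler (2022). Strategic behavior under context misalignment. arXiv preprint, May 2022.
\item Heifetz, A., M. Meier, and B. C. Schipper (2013). Dynamic unawareness and rationalizable behavior. \emph{Games and Economic Behavior} 81, 50--68.
\item Piermont, E., and P. Zuazo-Garin (2021). Heterogeneously perceived incentives in dynamic environments: Rationalization, robustness and unique selections. arXiv:2105.06772.
\item Reny, P. J. (1992). Rationality in extensive-form games. \emph{Journal of Economic Perspectives} 6(4), 103--118.
\item Shi, Q., and P. Naumov (2024). Uncommon belief in rationality. arXiv:2412.09407.
\end{list}

\end{document}
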